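# Persuasive Calibration via a Single Exchange Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Tang (2025) characterized the optimal predictor of a principal who has an event-independent utility and a budget on the $\ell_1$ expected calibration error (ECE). The predictor is under-confident at the bottom, calibrated in the middle and over-confident at the top. Its payoffs lie on a convex curve whose two linear tails have opposite slopes. We give a short proof of this theorem that uses no linear program, no duality and no mean-preserving contractions. All three parts follow from one inequality, which compares the payoff lost by pooling two predictions with the value of the calibration error that pooling saves. The proof covers every budget and every distribution of events.

## 1 Introduction

A forecaster whose predictions guide someone else's decisions may want to distort them. A calibration requirement limits the distortion: given the prediction, the true probability of the outcome must be close to it on average. In the *persuasive calibration* problem of Feng and Tang (2025), a principal maximizes her payoff under such a requirement, while an agent takes her predictions at face value.

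Their main structural result (their Theorem 3.1) says where an optimal predictor spends its error budget and how its payoffs are arranged. The conclusion is a simple picture in the plane, but its proof passes through an infinite-dimensional linear program and its dual. This suggests a question:

> *Can the structure of the optimal predictor be read directly from the fact that no small change improves it?*

### 1.1 Our Contributions and Techniques

We show that it can, and that one kind of change suffices. We prove all three parts of the theorem, including its version for a continuum of events.

**The original proof.** Feng and Tang write a predictor as a calibrated predictor followed by a post-processing plan. They describe calibrated predictors by mean-preserving contractions and prove that the resulting linear program is equivalent to the principal's problem. The miscalibration structure then comes from an exchange argument with five cases. The payoff structure comes from a separate argument with Lagrange multipliers for a continuum of constraints.

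**Our proof (Section 3).** We work with the predictor itself. Among the optimal predictors, take one with the least ECE. Let $\alpha$ be the best payoff gain per unit of distance available by moving one of its predictions. Moving unit mass over a distance $d$ adds at most $d$ to the ECE, so spare budget can be turned into payoff at rate $\alpha$. Hence a change that saves $s$ units of ECE must lose at least $\alpha s$ in payoff. Applied to pooling two predictions, this is Lemma 3.3. Three substitutions into that lemma give the theorem.

### 1.2 Discussions

**Why avoid duality.** One could also shorten the original argument by quoting a duality theorem. That route needs an optimal dual solution to exist. It also needs a separate argument when the budget's multiplier is zero, because complementary slackness then says nothing about the signs of the errors. Our proof treats zero, binding and slack budgets alike. Its one non-elementary step is a standard compactness argument showing that an optimum exists.

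**Scope.** The theorem asks for some slope $\alpha\ge 0$, and we give a formula for one. It need not be the shadow price of the budget. We do not revisit Feng and Tang's optimality test, support bounds or algorithms. Their model has finitely many actions, but one of their examples uses a differentiable utility. Appendix A covers such utilities and is not needed for the theorem.

### 1.3 Additional Related Work

The model and the theorem are due to Feng and Tang (2025), and we know of no other proof of the whole theorem. They already use pooling to reduce the ECE in proving the miscalibration structure. Our bound (2) is an elementary form of their Proposition 3.4. The merging step in our Lemma 3.2 is the revelation-principle argument of Kamenica and Gentzkow (2011), which they also adapt. What we add is the explicit rate $\alpha$ and the reinvestment of saved budget, which together replace both the case analysis and the dual.

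Testing a disclosure policy against pairwise pooling goes back at least to Rayo and Segal (2010). With zero budget, the problem is persuasion about a posterior mean. There, convex majorants of the utility arise as dual solutions (Kolotilin, 2018; Dworczak and Martini, 2019; Dizdar and Kováč, 2020).

When the distribution of predictions is fixed, minimizing the ECE is a weak transport problem in the sense of Gozlan et al. (2017). Backhoff-Veraguas et al. (2020) use pairwise exchanges to show that it has a solution whose signed error is monotone in the prediction. This gives another route to the sign pattern in part (1) below, though not to the payoff structure. We use none of these results.

Other models linking calibration to persuasion appear in Guo and Shmaya (2021), Jain and Perchet (2024), and Tang et al. (2025).

## 2 Preliminaries

**Environment.** A random event determines the probability $\theta\in[0,1]$ that a binary outcome equals one. The law $\lambda$ of $\theta$ may be any Borel probability measure on $[0,1]$.

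**Predictors.** The principal sees the event and announces a possibly random prediction $P\in[0,1]$. The *true expected outcome* and the *expected calibration error* are
$$\kappa(p)=\mathbb E[\theta\mid P=p],\qquad \mathrm{ECE}=\mathbb E\,|P-\kappa(P)|.$$
Only the joint law of $(\theta,P)$ matters below. Every joint law with first marginal $\lambda$ comes from a predictor, so we identify the two. Approximating the sign of $p-\kappa(p)$ by continuous functions gives
$$\mathrm{ECE}=\sup\big\{\mathbb E[g(P)(P-\theta)]\;:\;g:[0,1]\to[-1,1]\text{ continuous}\big\}.\tag{1}$$

**Principal's problem.** The agent has finitely many actions. He best responds to $P$ and breaks ties in the principal's favor. In the *event-independent setting*, the principal then earns $U(P)$, for a function $U$ that does not depend on the event. Given a budget $\varepsilon\ge0$, a predictor is *optimal* if it maximizes $\mathbb E\,U(P)$ subject to $\mathrm{ECE}\le\varepsilon$.

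Each action is a best response on a closed interval, so $U$ is an upper semicontinuous step function. That is, $[0,1]$ splits into finitely many intervals (possibly single points) on which $U$ is constant, and $U(x)\le U(p)$ for all $x$ close enough to $p$. We need nothing else about $U$.

**Subgradients.** Feng and Tang write $\partial U$ without defining it for nonconvex $U$. We use the local meaning. Call $d$ an *upper subgradient* at $p$ if
$$U(x)\le U(p)+d(x-p)+o(|x-p|)\qquad\text{as }x\to p\text{ in }[0,1],$$
and a *lower subgradient* if the reverse inequality holds. The set $\partial U(p)$ contains both kinds. Upper subgradients must be allowed, since no lower one exists at a jump. At an interior point of differentiability, $\partial U(p)=\{U'(p)\}$.

For our step function $U$, three facts are immediate.

- **(S1)** Zero is an upper subgradient at every point.
- **(S2)** If $U<U(p)$ just to the left of $p>0$, then $U$ jumps there, so every $d>0$ is an upper subgradient at $p$. Symmetrically, if $U<U(p)$ just to the right of $p<1$, then every $d<0$ is one.
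- **(S3)** At $0$ and $1$ the comparison is one-sided, so every real number is a subgradient of one kind or the other.

We use (S3) only when an outer interval in the theorem is a single point. Everywhere else, our subgradients are upper ones.

## 3 Structure of the Optimal Predictor

Section 3.1 states the theorem, Section 3.2 proves the exchange inequality, and Section 3.3 derives the theorem from it.

### 3.1 The Structural Result

**Theorem 3.1** (Feng and Tang, 2025). *For every instance of the event-independent setting, there are an optimal predictor with finite support $S$, thresholds $0\le p_{\mathsf L}\le p_{\mathsf H}\le1$, and a number $\alpha\ge0$ with the following properties.*

1. *(Miscalibration structure) For $p\in S$,*
$$p\le\kappa(p)\ \text{ on }[0,p_{\mathsf L}],\qquad p=\kappa(p)\ \text{ on }[p_{\mathsf L},p_{\mathsf H}],\qquad p\ge\kappa(p)\ \text{ on }[p_{\mathsf H},1].$$
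2. *(Payoff structure I) There is a nondecreasing $\xi:S\to\mathbb R$ with $\xi(p)\in\partial U(p)$ that equals $-\alpha$ on $S\cap[0,p_{\mathsf L}]$ and $\alpha$ on $S\cap[p_{\mathsf H},1]$.*
3. *(Payoff structure II) The points $(p,U(p))$, $p\in S$, lie on the graph of a convex function. Those with $p\le p_{\mathsf L}$ lie on a line of slope $-\alpha$, and those with $p\ge p_{\mathsf H}$ lie on a line of slope $\alpha$.*

### 3.2 The Exchange Inequality

Call a predictor *frugal* if it is optimal and has the least ECE among all optimal predictors.

**Lemma 3.2.** *There is a frugal predictor with finite support.*

*Proof.* The joint laws on $[0,1]^2$ with first marginal $\lambda$ form a weakly compact set. On this set the payoff is upper semicontinuous because $U$ is, and the ECE is lower semicontinuous by (1). The predictor $P=\theta$ is feasible. So the optimal predictors form a nonempty compact set, on which the ECE attains its minimum.

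Take a minimizer $P$. Let $J$ be the interval of constancy of $U$ that contains $P$, and announce $P'=\mathbb E[P\mid J]$ instead. Then $P'$ takes finitely many values and lies in $J$, so the payoff is unchanged. Also $P'-\mathbb E[\theta\mid P']=\mathbb E[P-\kappa(P)\mid J]$, so by Jensen's inequality the ECE does not increase. ∎

Fix such a predictor, with support $S$. Let $\alpha$ be the least nonnegative number satisfying
$$U(z)\le U(w)+\alpha|z-w|\qquad\text{for all }w\in S,\ z\in[0,1].\tag{$*$}$$
It is finite because $S$ is finite, $U$ is bounded, and $U\le U(w)$ near each $w$.

**Accounting for the error.** Suppose the sample space is split into finitely many groups. Group $j$ has probability $m_j$, the mean of $\theta$ on it is $q_j$, and we announce $x_j$ on it. By the triangle inequality,
$$\mathrm{ECE}=\sum_x\Big|\sum_{j:\,x_j=x}m_j(x_j-q_j)\Big|\;\le\;\sum_j m_j|x_j-q_j|.\tag{2}$$
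For the fixed predictor, with groups $\{P=p\}$, this is an equality. A *slice* of $p$ is a part of the group $\{P=p\}$ selected by an independent coin. The mean of $\theta$ on a slice is still $\kappa(p)$, so cutting off slices does not change the right side of (2).

**Lemma 3.3** (Exchange inequality). *Let $p,r\in S$ and $t\in[0,1]$, and let $y$ lie weakly between $p$ and $\kappa(p)$. Put*
$$x=ty+(1-t)r,\qquad s=t|p-y|,\qquad D=tU(p)+(1-t)U(r)-U(x).$$
*Then $D\ge\alpha s$. Moreover, $D>0$ whenever $s>0$.*

*Proof.* We first save budget. For small $\delta>0$, pool a slice of $p$ of mass $t\delta$ with a disjoint slice of $r$ of mass $(1-t)\delta$, and announce $x$ on the pool. The payoff falls by $\delta D$. The pool's term in (2) is $\delta$ times
$$\begin{aligned}|x-t\kappa(p)-(1-t)\kappa(r)|&\le t|y-\kappa(p)|+(1-t)|r-\kappa(r)|\\&=t|p-\kappa(p)|+(1-t)|r-\kappa(r)|-s.\end{aligned}$$
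So the ECE falls by at least $\delta s$. Optimality gives $D\ge0$, and frugality gives $D>0$ if $s>0$.

We now spend the saving. Fix $w\in S$ and $z\ne w$. In addition to pooling, announce $z$ on a further slice of $w$ of mass $\delta s/|z-w|$, which is available when $\delta$ is small. This raises the right side of (2) by at most $\delta s$, so the predictor is still feasible. Optimality gives
$$D\;\ge\; s\cdot\frac{U(z)-U(w)}{|z-w|}.$$
By $(*)$, $\alpha$ is the larger of zero and the supremum of these ratios. Hence $D\ge\alpha s$. ∎

**Corollary 3.4.** *Let $p,r\in S$.*

- **(a)** *Between $p$ and $r$, the graph of $U$ lies weakly below the chord joining $(p,U(p))$ to $(r,U(r))$.*
- **(b)** *If $y\ne p$ lies between $p$ and $\kappa(p)$, then $U(p)-U(y)$ is positive and at least $\alpha|p-y|$.*
- **(c)** *If $p$ lies strictly between $\kappa(p)$ and $r$, then $U(r)-U(p)=\alpha|r-p|>0$.*

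*Proof.* For (a), take $y=p$ in Lemma 3.3. For (b), take $t=1$. For (c), take $y=\kappa(p)$ and choose $t\in(0,1)$ so that $x=p$. Then
$$s=(1-t)|r-p|>0,\qquad D=(1-t)\big(U(r)-U(p)\big).$$
So $U(r)-U(p)$ is positive and at least $\alpha|r-p|$. By $(*)$, it is also at most $\alpha|r-p|$. ∎

### 3.3 Proof of Theorem 3.1

Let $L=\{p\in S:p<\kappa(p)\}$ and $H=\{p\in S:p>\kappa(p)\}$. Write $\ell=\max L$ and $h=\min H$. Statements about $\ell$ or $h$ are omitted when the corresponding set is empty.

**Property (1).** Suppose $p\in H$, $r\in L$ and $p<r$. Corollary 3.4(c), applied in both directions, gives $U(r)>U(p)$ and $U(p)>U(r)$, a contradiction. Hence $\ell<h$.

Note that $\ell<1$ and $h>0$. Choose $p_{\mathsf L}$ just above $\ell$ and $p_{\mathsf H}$ just below $h$, so that $p_{\mathsf L}<p_{\mathsf H}$ and neither $(\ell,p_{\mathsf L}]$ nor $[p_{\mathsf H},h)$ meets $S$. Take $p_{\mathsf L}=0$ if $L$ is empty, and $p_{\mathsf H}=1$ if $H$ is empty. Then $L\subseteq[0,p_{\mathsf L})$ and $H\subseteq(p_{\mathsf H},1]$, which is property (1).

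**Property (3).** List $S$ as $p_1<\dots<p_k$. For $1\le j<k$, let $\sigma_j$ be the slope of the chord of $U$ from $p_j$ to $p_{j+1}$. Set $\sigma_0=-\alpha$ and $\sigma_k=\alpha$. The chord slopes are nondecreasing by Corollary 3.4(a), and they lie in $[-\alpha,\alpha]$ by $(*)$. Thus
$$-\alpha=\sigma_0\le\sigma_1\le\dots\le\sigma_k=\alpha.\tag{3}$$
The piecewise linear function $\Gamma$ through the points $(p_j,U(p_j))$ with these slopes is therefore convex. By Corollary 3.4(c) with $p=h$, all its slopes to the right of $h$ equal $\alpha$. With $p=\ell$, all its slopes to the left of $\ell$ equal $-\alpha$. If $H$ or $L$ is empty, the corresponding interval is a single point and collinearity is automatic.

**Property (2).** Set $\xi(\ell)=-\alpha$ and $\xi(h)=\alpha$. At every other $p_j$, let $\xi(p_j)$ be the point of $[\sigma_{j-1},\sigma_j]$ closest to zero. By the preceding paragraph, $\xi(p_j)\in[\sigma_{j-1},\sigma_j]$ for every $j$. So by (3), $\xi$ is nondecreasing, equals $-\alpha$ up to $\ell$, and equals $\alpha$ from $h$ on.

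If $\xi(p_j)=0$, it is a subgradient by (S1). If $\xi(p_j)>0$, then either $p_j=h$, or the chord arriving at $p_j$ has positive slope $\sigma_{j-1}$. Corollary 3.4(b) or (a), respectively, shows that $U<U(p_j)$ just to the left of $p_j$, so (S2) applies. The case $\xi(p_j)<0$ is symmetric.

Finally, if $H$ is empty and $1\in S$, reset $\xi(1)=\alpha$. If $L$ is empty and $0\in S$, reset $\xi(0)=-\alpha$. These values are subgradients by (S3), and $\xi$ remains nondecreasing. This proves Theorem 3.1. ∎

**The convex majorant.** Corollary 3.4(a) and $(*)$ also give $\Gamma\ge U$ on all of $[0,1]$. So a convex majorant with symmetric linear tails, which Feng and Tang extract from the dual, can be obtained by joining the dots.

## A Differentiable Indirect Utilities

When $U$ is differentiable, an optimal predictor may have no atoms. The same argument works with slices cut from small neighborhoods. Here each threshold is assigned to just one of its two adjacent intervals.

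**Proposition A.1.** *Let $U:[0,1]\to\mathbb R$ be differentiable, and let $\lambda$ and $\varepsilon\ge0$ be arbitrary. There are an optimal predictor, a set $S$ with $\mathbb P[P\in S]=1$, and a partition of $[0,1]$ into three consecutive, possibly empty intervals for which properties (1)–(3) hold.*

*Proof.* The compactness argument of Lemma 3.2 gives a frugal predictor. Let $S$ be the set of $p$ for which $(p,\kappa(p))$ is in the support of the law of $(P,\kappa(P))$. Then $P\in S$ almost surely. Define $\alpha\in[0,\infty]$ by $(*)$, with the convention $\infty\cdot0=0$.

**Lemma 3.3 still holds.** For $p\in S$, the event that $(P,\kappa(P))$ is within $1/n$ of $(p,\kappa(p))$ has positive probability. Cut the slices of $p$ from this event, choosing $\delta$ after $n$. As $n\to\infty$, the averages of $P$, $\theta$, $|P-\kappa(P)|$ and $U(P)$ over such a slice tend to $p$, $\kappa(p)$, $|p-\kappa(p)|$ and $U(p)$. By (1), the bound (2) remains valid if the untouched part of the sample space contributes its integral of $|P-\kappa(P)|$.

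If $s=0$, then $x=tp+(1-t)r$. Announce on the pool the average $x_n$ of $P$ over it. By Jensen's inequality, the ECE does not increase. Since $x_n\to x$ and $U$ is continuous, optimality gives $D\ge0$.

If $s>0$, announce $x$ on the pool. This saves at least $\delta(s-o(1))$ of ECE and loses $\delta(D+o(1))$ of payoff. Per unit of mass, moving a slice of $w$ to $z$ costs at most $|z-w|+o(1)$ and earns $U(z)-U(w)+o(1)$. Arguing as before and letting $n\to\infty$ gives $D\ge\alpha s$. In particular $\alpha<\infty$, and $D>0$ if $\alpha>0$. If $\alpha=0$, then $U=\max U$ on $S$. In that case $D=0$ would make the pooling save ECE at exactly no loss, contradicting frugality.

**The three properties.** Corollary 3.4 follows as before. Define $L$ and $H$ as in Section 3.3, and take the outer intervals to be $\bigcup_{p\in L}[0,p]$ and $\bigcup_{p\in H}[p,1]$. They are disjoint by part (c), which gives property (1). Parts (a) and (c) give property (3). If $\alpha=\infty$, no move has $s>0$, so both outer intervals are empty and the value of $\alpha$ plays no role.

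By part (a), for $p<r$ in $S$,
$$U'(p)\le\frac{U(r)-U(p)}{r-p}\le U'(r).$$
By part (b), $U'\ge\alpha$ on $H$ and $U'\le-\alpha$ on $L$. By $(*)$, $|U'|\le\alpha$ on $S\cap(0,1)$. Let $\xi$ be $U'$ truncated to $[-\alpha,\alpha]$. It is nondecreasing on $S$ and takes the required values on the outer intervals. It can differ from $U'$ only at $0$ and $1$, where every real number is again a subgradient. This gives property (2). ∎
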